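# Uniform estimation of the expected degree depth in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The expected degree depth of a point is the reciprocal of the mean number of independent observations whose convex hull first contains it. Cascos proved that its sample version is uniformly consistent for absolutely continuous bivariate distributions. We show that, for every distribution on $\mathbb R^p$ and every sample size $n$, the expected uniform error is at most $C\min\{\sqrt{p/n},\,n^{-1/3}\}$, where $C$ is an absolute constant. In the worst case over distributions, no estimator improves on this bound by more than a logarithmic factor. For each fixed distribution, we also obtain a central limit theorem that holds uniformly on the whole space.

*Key words:* convex hull, data depth, expected degree depth, minimax rate, simplicial depth, $U$-process

*AMS subject classifications:* 62H05, 60D05, 62G20

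## 1 Introduction

A depth function orders the points of $\mathbb R^p$ from the center of a probability distribution outwards, see Zuo and Serfling (2000). The best known examples are the halfspace depth of Tukey (1975) and the simplicial depth of Liu (1990). In practice a depth is computed from a sample, and is often evaluated at points that depend on the same sample. Its estimation error must therefore be controlled at all points simultaneously.

Cascos (2007) introduced the *expected degree depth* $\mathrm{ED}(x;P)$, the reciprocal of the mean waiting time until the convex hull of a growing sample from $P$ contains $x$. His Theorem 13 states that the sample version $\mathrm{ED}_n$ converges uniformly to $\mathrm{ED}$, almost surely, when $p=2$ and $P$ is absolutely continuous. The proof relies on an integral formula specific to the plane and gives no rate. Estimation in higher dimensions is left there as an open problem.

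The mean waiting time is an infinite sum, whose $k$-th term is the probability that the hull of $k$ observations misses $x$. A single term can be treated with the limit theorems developed for the simplicial depth by Dümbgen (1992) and Arcones and Giné (1993). Minsker and Yao (2026) give deviation inequalities for $U$-processes whose order grows with $n$. At the population level, Wagner and Welzl (2001) bounded the coverage probabilities of absolutely continuous distributions, and Hayakawa et al. (2023) compared the median waiting time with the halfspace depth. Dimension-free error bounds for the spatial depth, which is not affine invariant, are studied by Gnettner et al. (2026). We are not aware of an earlier rate, limit law or minimax bound for the expected degree depth.

We will show that, for every distribution on $\mathbb R^p$,
$$
\mathbb E\sup_{x\in\mathbb R^p}|\mathrm{ED}_n(x)-\mathrm{ED}(x)|\le C\min\Big\{\sqrt{\frac pn},\ \frac1{n^{1/3}}\Big\},
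$$
and that the worst-case expected uniform error of any estimator is at least
$$
c\min\Big\{\sqrt{\frac p{n\log 2p}},\ \frac1{n^{1/3}(\log 2n)^{2/3}}\Big\}.
$$
Here $c$ and $C$ are positive absolute constants. The optimal rate is thus $n^{-1/2}$ in each fixed dimension, and $1/3$ is the best exponent that holds uniformly over all dimensions. We do not close the logarithmic gap between the two bounds. The sample halfspace depth has no dimension-free rate: for $n\le p$ standard normal observations it vanishes at the origin, where the population depth is $1/2$.

Section 2 fixes the notation and compares the expected degree depths of two distributions. Section 3 contains the upper bound and the central limit theorem. The lower bounds are proved in Section 4, and Section 5 gathers some final remarks. The geometric configuration used in the lower bounds is built in an Appendix.

## 2 Degree-type depth functions

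Let $X_1,X_2,\dots$ be independent observations from a Borel probability $P$ on $\mathbb R^p$, and write $\operatorname{co}$ for the convex hull. For $x\in\mathbb R^p$ define
$$
N_x:=\inf\{k\ge1: x\in\operatorname{co}\{X_1,\dots,X_k\}\},\qquad q_k(x;P):=\Pr(N_x>k).
$$
In the notation of Cascos (2007), $q_k=1-d_k$, and $1-q_{p+1}$ is the simplicial depth. The mean waiting time and the expected degree depth are
$$
T(x;P):=\mathbb EN_x=\sum_{k=0}^\infty q_k(x;P)\in[1,\infty],\qquad \mathrm{ED}(x;P):=\frac1{T(x;P)},
$$
with $1/\infty=0$. We omit arguments that are clear from the context.

The letters $c,C$ denote positive absolute constants, which may change from line to line, and $\|\cdot\|_\infty$ is the supremum norm over $x\in\mathbb R^p$. The random suprema below are taken over $x$ of functions that are jointly Borel in $x$ and the sample. They are therefore measurable on the completed probability space.

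### 2.1 Properties

If the hull of $k+l$ observations misses $x$, then so do the hulls of the first $k$ and of the last $l$. Hence
$$
q_{k+l}\le q_kq_l. \tag{1}
$$
The following consequences are standard; compare Hayakawa et al. (2023, Prop. 5).

**Lemma 1.** *For every $k\ge1$,*
$$
1-\frac kT\le q_k\le\frac T{k+1}\qquad\text{and}\qquad q_k\le \exp\Big(1-\frac k{eT}\Big).
$$

*Proof.* The sequence $q_k$ is nonincreasing, so $T\ge(k+1)q_k$. If $q_k<1$, then (1) gives $T\le k\sum_{i\ge0}q_k^i=k/(1-q_k)$, which is the lower bound. For the last inequality we may assume $T<\infty$. With $K=\lfloor eT\rfloor$ we have $q_K\le1/e$, and so $q_k\le e^{-\lfloor k/K\rfloor}$ by (1). ∎

We will compare probabilities through their powers of exponent $3/4$. This keeps part of the exponential decay in Lemma 1, and it will cost no logarithmic factor in the sampling error. For $0\le b\le a$,
$$
a^{1/4}\big(a^{3/4}-b^{3/4}\big)\le a-b\le\tfrac43\,a^{1/4}\big(a^{3/4}-b^{3/4}\big). \tag{2}
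$$
The second inequality is the mean value theorem for $u\mapsto u^{4/3}$.

**Proposition 2.** *Let $P,Q$ be distributions on $\mathbb R^p$ and $x\in\mathbb R^p$. Put $T_*=\min\{T(x;P),T(x;Q)\}$ and $\delta_k=|q_k(x;P)^{3/4}-q_k(x;Q)^{3/4}|$. Then*
$$
|\mathrm{ED}(x;P)-\mathrm{ED}(x;Q)|\le C\sum_{k=1}^\infty\frac{\delta_k}{(k+T_*)^2}.
$$

*Proof.* Write $T=T(x;P)$ and $T'=T(x;Q)$. We may assume $T\le T'$ and $T<\infty$.

Suppose first that $T'\le8T$. By (2) and Lemma 1,
$$
\frac1T-\frac1{T'}\le\frac1{T^2}\sum_{k\ge1}|q_k(x;P)-q_k(x;Q)|\le\frac C{T^2}\sum_{k\ge1}e^{-k/(32eT)}\delta_k .
$$
The claim follows because $e^{-u/(32e)}\le C(1+u)^{-2}$ for $u\ge0$.

Suppose now that $T'>8T$. For every integer $k\in[2T,3T]$, Lemma 1 gives $q_k(x;P)\le1/2$ and $q_k(x;Q)\ge5/8$, so $\delta_k\ge c$. There are at least $\lfloor T\rfloor\ge T/2$ such integers. The series is therefore at least $c/T$, while the left-hand side is at most $1/T$. ∎

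The next result bounds the influence of a single observation.

**Proposition 3.** *For all $P,Q$ and $x$,*
$$
|\mathrm{ED}(x;P)-\mathrm{ED}(x;Q)|\le\theta:=\sup_{A\text{ Borel}}|P(A)-Q(A)|.
$$

*Proof.* Assume $\theta>0$. Take independent pairs $(X_i,Y_i)$ with marginals $P,Q$ and $\Pr(X_i\ne Y_i)=\theta$. Let $N,N'$ be the waiting times of $x$ for the two sequences, let $J$ be the first index with $X_J\ne Y_J$, and put $M=\min\{N,J\}$. The event $\{M\ge k\}$ depends only on the first $k-1$ pairs, so
$$
\Pr(M=J)=\sum_{k\ge1}\Pr(M\ge k,\ X_k\ne Y_k)=\theta\,\mathbb EM .
$$
If $M<J$, then $N'=M$. If $M=J$, then $N'\le M+N''$, where $N''$ is the waiting time for $Y_{M+1},Y_{M+2},\dots$. The variable $N''$ is distributed as $N'$ and is independent of the past up to time $M$.

It follows that $t_L:=\mathbb E\min\{N',L\}$ satisfies $t_L\le(1+\theta t_L)\,\mathbb EM$ for every $L\ge1$. Thus
$$
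\mathrm{ED}(x;P)\le 1/\mathbb EM\le1/t_L+\theta .
$$
Let $L\to\infty$, and then exchange $P$ and $Q$. ∎

## 3 Empirical expected degree

Let $P_n$ be the empirical distribution of $X_1,\dots,X_n$, and let $\mathrm{ED}_n:=\mathrm{ED}(\cdot\,;P_n)$. In view of Proposition 2, we need to bound
$$
\Delta_{n,k}:=\sup_x\big|q_k(x;P_n)^{3/4}-q_k(x;P)^{3/4}\big|
$$
with explicit dependence on $k$ and $p$. Define
$$
\kappa_k:=r^2\log(ek/r),\qquad\text{where } r=\min\{k,p\}.
$$
The sequence $\kappa_k$ is nondecreasing and $r^2\le\kappa_k\le k^2$.

### 3.1 Coverage probabilities

Let $\mathcal A_k$ be the class of sets
$$
\{(y_1,\dots,y_k)\in(\mathbb R^p)^k: x\notin\operatorname{co}\{y_1,\dots,y_k\}\},\qquad x\in\mathbb R^p.
$$
Up to complements, it is the dual of the class of polytopes with at most $k$ vertices, whose Vapnik–Chervonenkis (VC) dimension was bounded by Kupavskii (2020). We use the usual method of counting sign patterns, but apply it inside the affine hull of one of the polytopes. This is why the bound does not depend on $p$ when $p\ge k$.

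**Lemma 4.** *The VC dimension of $\mathcal A_k$ is at most $C\kappa_k$.*

*Proof.* Suppose that $w\ge r$ tuples are shattered, and let $K_1,\dots,K_w$ be their convex hulls. The affine hull $F$ of $K_w$ has dimension at most $r$. Its points realize all $2^{w-1}$ patterns of membership in $K_1,\dots,K_{w-1}$.

Let $s\le r$ be the dimension of $K_i$. Within its own affine hull, $K_i$ is defined by at most $\binom ks\le(ek/r)^r$ affine inequalities. The intersection of that affine hull with $F$ is defined in $F$ by at most $r\le(ek/r)^r$ affine equations. The membership pattern of $x\in F$ is therefore determined by the signs, in $\{-,0,+\}$, of at most $M=2w(ek/r)^r$ affine functions.

By the standard bound on the number of faces of a hyperplane arrangement, there are at most $\sum_{i\le r}2^i\binom{\lfloor M\rfloor}i\le(2eM/r)^r$ such sign vectors. Hence
$$
(w-1)\log2\le r\log(4ew/r)+\kappa_k\le w/2+r\log8+\kappa_k .
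$$
Since $\log2>1/2$ and $\kappa_k\ge r$, we obtain $w\le C\kappa_k$. ∎

We will use the following theorem of Li et al. (2001). Let $\mu_m$ be the empirical distribution of $m$ independent observations from $\mu$. Let $\mathcal A$ be a class of sets of VC dimension at most $w$, where $w\ge1$, satisfying the usual measurability conditions, as $\mathcal A_k$ does. If $\alpha\in(0,1)$, $\nu,\delta\in(0,1/2]$ and
$$
m\alpha^2\nu\ge C_1\big(w\log(1/\nu)+\log(1/\delta)\big),
$$
where $C_1$ is an absolute constant, then with probability at least $1-\delta$,
$$
|\mu_m(A)-\mu(A)|\le\alpha\big(\mu_m(A)+\mu(A)+\nu\big)\quad\text{for all }A\in\mathcal A. \tag{3}
$$
For $\alpha\ge1$, (3) is trivial. As in Har-Peled and Sharir (2011, Th. 2.13), we apply (3) to a whole sequence of parameters at once.

**Lemma 5.** *In the setting above,*
$$
\mathbb E\sup_{A\in\mathcal A}\big|\mu_m(A)^{3/4}-\mu(A)^{3/4}\big|^2\le Cw/m .
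$$

*Proof.* Let $u\ge1$ and $\varepsilon=\sqrt{C_2wu/m}$. For $j\ge1$ take $\nu_j=2^{-j}$, $\alpha_j=2^{3j/4}\varepsilon$ and $\delta_j=e^{-ju}$. If the absolute constant $C_2$ is large enough, then
$$
m\alpha_j^2\nu_j=C_2wu\,2^{j/2}\ge C_1(wj+uj)\quad\text{for all }j .
$$
So (3) holds for all $j$ simultaneously, with probability at least $1-2e^{-u}$.

On this event, take $A$ with $a:=\max\{\mu_m(A),\mu(A)\}>0$, and choose $j\ge1$ with $2^{-j}\le a\le2^{1-j}$. Then $|\mu_m(A)-\mu(A)|\le3a\alpha_j\le6\varepsilon a^{1/4}$. By (2), $|\mu_m(A)^{3/4}-\mu(A)^{3/4}|\le6\varepsilon$. Integrating this tail bound over $u$ gives the result. ∎

The next proof adapts the blocking argument of Hoeffding (1963) to sampling with replacement.

**Proposition 6.** *For every $P$ and all $n,k\ge1$,*
$$
\mathbb E\Delta_{n,k}\le C\min\big\{1,\sqrt{k\kappa_k/n}\big\}.
$$

*Proof.* Since $\Delta_{n,k}\le1$, we may assume $k\kappa_k\le n$, and in particular $k\le n$. Let $D$ be the number of distinct values among $k$ independent uniform draws from $\{1,\dots,n\}$. Let $\pi$ be a uniform permutation of that set. We take $D$, $\pi$ and the sample independent, and write $\mathbb E'$ for expectation over $(D,\pi)$.

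Form $\lfloor n/D\rfloor\ge n/(2k)$ disjoint consecutive blocks of length $D$ from $X_{\pi(1)},\dots,X_{\pi(n)}$. Let $\hat q(x)$ be the proportion of blocks whose hull misses $x$. Given its size, the set of distinct indices in a sample with replacement is uniformly distributed. Therefore
$$
q_k(x;P_n)=\mathbb E'\hat q(x).
$$
Put $\bar q(x)=\mathbb E'q_D(x;P)$. The triangle inequality in $L^{4/3}$ gives
$$
\big|q_k(x;P_n)^{3/4}-\bar q(x)^{3/4}\big|^{4/3}\le\mathbb E'\big|\hat q(x)^{3/4}-q_D(x;P)^{3/4}\big|^{4/3}.
$$
Given $(D,\pi)$, the blocks are independent observations from $P^D$, and $\mathcal A_D$ has VC dimension at most $C\kappa_k$. Taking the supremum over $x$, and applying Lemma 5 and Jensen's inequality, we get
$$
\mathbb E\sup_x\big|q_k(x;P_n)^{3/4}-\bar q(x)^{3/4}\big|\le C\sqrt{k\kappa_k/n}. \tag{4}
$$

It remains to compare $\bar q$ with $q_k(\cdot\,;P)$. If $x$ lies in the hull of $k$ points, Carathéodory's theorem places it in the hull of at most $\min\{k,p+1\}\le2r$ of them. A uniform subset of $j$ of the $k$ points omits one of these with probability at most $2r(k-j)/k$. Hence
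$$
0\le q_j(x;P)-q_k(x;P)\le2r(k-j)/k\qquad\text{for }j\le k.
$$
Since $\mathbb E'(k-D)\le k^2/(2n)$, we have $0\le\bar q(x)-q_k(x;P)\le rk/n\le k\kappa_k/n$. Consequently,
$$
\big|\bar q(x)^{3/4}-q_k(x;P)^{3/4}\big|\le(k\kappa_k/n)^{3/4}\le\sqrt{k\kappa_k/n}.
$$
Together with (4), this proves the claim. ∎

### 3.2 Uniform consistency

**Theorem 7.** *There is an absolute constant $C$ such that, for all $p,n\ge1$ and every distribution $P$ on $\mathbb R^p$,*
$$
\mathbb E\|\mathrm{ED}_n-\mathrm{ED}\|_\infty\le\varepsilon_{n,p}:=C\min\big\{\sqrt{p/n},\ n^{-1/3}\big\},
$$
*and, for every $t>0$,*
$$
\Pr\big(\|\mathrm{ED}_n-\mathrm{ED}\|_\infty>\varepsilon_{n,p}+t\big)\le e^{-2nt^2}.
$$
*In particular, $\|\mathrm{ED}_n-\mathrm{ED}\|_\infty\to0$ almost surely. This remains true if the dimension and the distribution vary arbitrarily with $n$.*

*Proof.* By Propositions 2 and 6,
$$
\mathbb E\|\mathrm{ED}_n-\mathrm{ED}\|_\infty\le C\sum_{k\ge1}k^{-2}\min\big\{1,\sqrt{k\kappa_k/n}\big\}. \tag{5}
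$$
Using $\sqrt{\log(eu)}\le Cu^{1/4}$ for $u\ge1$, we find
$$
\sum_{k\ge1}\frac{\sqrt{k\kappa_k}}{k^2}\le\sum_{k\le p}k^{-1/2}+Cp^{3/4}\sum_{k>p}k^{-5/4}\le C\sqrt p. \tag{6}
$$
This gives the bound $C\sqrt{p/n}$. Since $\kappa_k\le k^2$, the series in (5) is also at most
$$
n^{-1/2}\sum_{k\le n^{1/3}}k^{-1/2}+\sum_{k>n^{1/3}}k^{-2}\le Cn^{-1/3}.
$$

By Proposition 3, replacing one observation changes $\|\mathrm{ED}_n-\mathrm{ED}\|_\infty$ by at most $1/n$. A function of $n$ independent variables with this property exceeds its mean by more than $t$ with probability at most $e^{-2nt^2}$ (McDiarmid, 1989). The almost sure statements follow from the Borel–Cantelli lemma. ∎

### 3.3 Asymptotic normality

Now fix $p$ and $P$. For $k\ge1$ let
$$
h_{k,x}(y):=\Pr\big(x\notin\operatorname{co}\{X_1,\dots,X_{k-1}\},\ x\in\operatorname{co}\{X_1,\dots,X_{k-1},y\}\big).
$$
Define
$$
g_x(y):=\mathrm{ED}(x)^2\sum_{k\ge1}k\,h_{k,x}(y)\quad\text{if }\mathrm{ED}(x)>0,
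$$
and $g_x:=0$ otherwise. By (1),
$$
\sum_{k\ge1}kq_{k-1}=\sum_{i,j\ge0}q_{i+j}\le T^2. \tag{7}
$$
As $h_{k,x}\le q_{k-1}$, we have $0\le g_x\le1$. Moreover, $\int h_{k,x}\,dP=\Pr(N_x=k)$, so $\int g_x\,dP=\mathrm{ED}(x)$.

**Theorem 8.** *For every fixed distribution $P$ on $\mathbb R^p$, the process $Z_n:=\sqrt n(\mathrm{ED}_n-\mathrm{ED})$ converges weakly in $\ell^\infty(\mathbb R^p)$ to a tight centered Gaussian process $Z$ with*
$$
\operatorname{Cov}(Z(x),Z(x'))=\operatorname{Cov}\big(g_x(X_1),g_{x'}(X_1)\big).
$$
*In particular, $\operatorname{Var}Z(x)\le\mathrm{ED}(x)(1-\mathrm{ED}(x))$.*

*Proof.* Put $Z_{n,k}(x)=\sqrt n\,(q_k(x;P)-q_k(x;P_n))$. For fixed $k$, the function $q_k(\cdot\,;P_n)$ differs by at most $k^2/n$ from the $U$-process whose kernels are the indicators of the sets in $\mathcal A_k$. Arcones and Giné (1993) proved that a centered $U$-process of fixed order, indexed by a measurable VC-subgraph class of bounded symmetric kernels and multiplied by $\sqrt n$, converges weakly to a tight Gaussian process. By Lemma 4, $Z_{n,k}$ is therefore asymptotically tight in $\ell^\infty(\mathbb R^p)$.

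Given that one argument equals $y$, the kernel has conditional expectation $q_{k-1}(x;P)-h_{k,x}(y)$. The projection theorem of Hoeffding (1948) then gives, for each $x$,
$$
Z_{n,k}(x)=\sqrt n\int k\,h_{k,x}\,d(P_n-P)+o_{\Pr}(1).
$$
For integers $K,L\ge1$, it follows that
$$
Z_n^{K,L}(x):=\mathbf 1\{T(x;P)\le L\}\,\mathrm{ED}(x)^2\sum_{k\le K}Z_{n,k}(x)
$$
converges weakly to a tight centered Gaussian process. Its covariance is that of the correspondingly truncated functions $g_x$. By dominated convergence, it tends to the covariance in the statement as $K,L\to\infty$.

We now bound $Z_n-Z_n^{K,L}$ on the event $\|\mathrm{ED}_n-\mathrm{ED}\|_\infty\le1/(2L)$, whose probability tends to one by Theorem 7.

If $T(x;P)>L$, then $T(x;P_n)\ge L/2$, and Proposition 2 gives
$$
|Z_n(x)|\le C\sum_{k\ge1}\frac{\sqrt n\,\Delta_{n,k}}{(k+L)^2}.
$$
If $T(x;P)\le L$, then $T(x;P_n)\le2L$ and $Z_n(x)=\mathrm{ED}(x)\mathrm{ED}_n(x)\sum_{k\ge1}Z_{n,k}(x)$. By (2) and Lemma 1,
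$$
|Z_n(x)-Z_n^{K,L}(x)|\le C\sum_{k>K}e^{-k/(8eL)}\sqrt n\,\Delta_{n,k}+\|\mathrm{ED}_n-\mathrm{ED}\|_\infty\sum_{k\le K}\|Z_{n,k}\|_\infty .
$$
The last term tends to zero in probability. Proposition 6 and Markov's inequality yield, for every $\varepsilon>0$,
$$
\limsup_n\Pr\big(\|Z_n-Z_n^{K,L}\|_\infty>\varepsilon\big)\le\frac C\varepsilon\Big(\sum_{k\ge1}\frac{\sqrt{k\kappa_k}}{(k+L)^2}+\sum_{k>K}e^{-k/(8eL)}\sqrt{k\kappa_k}\Big).
$$
The first series tends to zero as $L\to\infty$, by (6) and dominated convergence. So does the second, if $K=K(L)\ge L$ is chosen large enough.

This approximation gives the convergence of the finite-dimensional distributions of $Z_n$. It also shows that, for all $\varepsilon,\eta>0$, there is a finite partition of $\mathbb R^p$ such that, for large $n$, the oscillation of $Z_n$ on every cell is at most $\varepsilon$ outside an event of outer probability $\eta$. Indeed, each $Z_n^{K,L}$ has this property. These two facts imply weak convergence to a tight limit (van der Vaart and Wellner, 1996, Ths. 1.5.4 and 1.5.6). The variance bound follows from $0\le g_x\le1$ and $\int g_x\,dP=\mathrm{ED}(x)$. ∎

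## 4 Lower bounds

Define the minimax risk
$$
\mathcal R(n,p):=\inf_{\hat D}\sup_P\mathbb E\|\hat D-\mathrm{ED}(\cdot\,;P)\|_\infty .
$$
The infimum is over all estimators based on $n$ observations, and the supremum is over all distributions on $\mathbb R^p$. Let $\mathcal R_{\rm ac}(n,p)$ be the same quantity with $P$ restricted to absolutely continuous distributions.

### 4.1 A family of distributions

We need a configuration in which about $p$ frequent observations and one rare observation decide whether $x$ is covered. The choice of $x$ must prescribe the outcome for about $p^2$ types of rare observation independently. The following lemma is proved in the Appendix.

**Lemma 9.** *Let $p\ge1$ and $b=2p+1$. There exist a positive integer $V\ge(p/36)^2$, closed balls of positive radius $B_1,\dots,B_b$ and $S_{v,s}$ ($1\le v\le V$, $s=\pm1$) in $\mathbb R^p$, and points $x_\sigma$ ($\sigma\in\{-1,1\}^V$), such that for all $\sigma$ and $v$:*

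1. *$x_\sigma\in\operatorname{co}\{z_1,\dots,z_b,y\}$ whenever $z_i\in B_i$ for all $i$ and $y\in S_{v,\sigma_v}$;*
2. *$x_\sigma\notin\operatorname{co}(B_1\cup\dots\cup B_b\cup S_{v,-\sigma_v})$.*

Given $\rho,\gamma\in(0,1/2]$, an observation from $P_\sigma$ is obtained by selecting a ball at random and then a uniform point in it. Each $B_i$ is selected with probability $(1-\rho)/b$, and $S_{v,s}$ with probability
$$
\frac{\rho\,(1+\gamma s\sigma_v)}{2V}.
$$
Every $P_\sigma$ is absolutely continuous. We write $H(\sigma,\tau)$ for the number of coordinates in which $\sigma$ and $\tau$ differ.

**Lemma 10.** *There is an absolute constant $c_0>0$ such that $\rho=c_0/(p\log2p)$ is at most $1/2$ and, for this $\rho$, every $\gamma\in(0,1/2]$ and all $\sigma,\tau$,*
$$
\mathrm{ED}(x_\sigma;P_\sigma)-\mathrm{ED}(x_\sigma;P_\tau)\ge\frac{\rho\gamma H(\sigma,\tau)}{50V}.
$$

*Proof.* Put $\theta=\rho\gamma H(\sigma,\tau)/V$, and assume $\theta>0$. We build independent pairs $(X_i,X_i')$ with marginals $P_\sigma,P_\tau$. For each $v$ with $\sigma_v\ne\tau_v$, with probability $\rho\gamma/V$ we draw $X_i$ from $S_{v,\sigma_v}$ and $X_i'$ from $S_{v,-\sigma_v}$. Such a step is called *discordant*. In all other cases, the two observations use the same ball and the same point. A step is *rare* if it selects balls of the form $S_{v,s}$. Thus a step is rare with probability $\rho$ and discordant with probability $\theta$.

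Let $N,N'$ be the waiting times of $x_\sigma$ for the two sequences. Let $W$ be the first time at which all of $B_1,\dots,B_b$ have been selected. For any $\rho\le1/2$ we have $\Pr(W>k)\le be^{-k/(2b)}$, and so $\mathbb EW^2\le C(p\log2p)^2$. Choose $c_0$ so small that $\rho\le1/2$ and
$$
\rho^2\,\mathbb EW^2\le1/16,\qquad\text{and hence}\qquad\rho\,\mathbb EW\le1/4. \tag{8}
$$
In each sequence, a step selects one of the balls $S_{v,\sigma_v}$ with probability at least $\rho/4$. By part 1 of Lemma 9,
$$
\max\{\mathbb EN,\mathbb EN'\}\le\mathbb EW+4/\rho\le5/\rho. \tag{9}
$$

We first bound $(N-N')^+$ from above. Let $J$ be the first discordant step. Part 1 gives $N\le\max\{W,J\}$. If $J>W$, then $N\le J$, and since the sequences agree before $J$, we have $N\le N'$. Thus $(N-N')^+\le W\mathbf 1\{J<W\}$.

Let $W_i$ be the analogue of $W$ for the sequence with step $i$ deleted. It is distributed as $W$ and is independent of step $i$. If step $i$ is discordant and $i<W$, then $W_i\ge i$ and $W=W_i+1$. Therefore
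$$
\mathbb E(N-N')^+\le\theta\sum_{i\ge1}\mathbb E\big[(W+1)\mathbf 1\{W\ge i\}\big]\le2\theta\,\mathbb EW^2\le\frac\theta{8\rho^2}. \tag{10}
$$

Next we bound $(N'-N)^+$ from below. Let $R_1<R_2$ be the first two rare steps, and let $G$ be the event that $W<R_1$ and step $R_1$ is discordant. We have
$$
\Pr(R_1<W)\le\sum_{i\ge1}\Pr(W\ge i,\ \text{step $i$ is rare})=\rho\,\mathbb EW\le1/4,
$$
so $\Pr(G)=(\theta/\rho)\Pr(W<R_1)\ge3\theta/(4\rho)$. On $G$, part 1 gives $N\le R_1$ and part 2 gives $N'\ge R_2$. The gap $R_2-R_1$ is independent of $G$ and has mean $1/\rho$. Hence $\mathbb E(N'-N)^+\ge3\theta/(4\rho^2)$.

With (10), this gives $\mathbb EN'-\mathbb EN\ge\theta/(2\rho^2)$. By (9),
$$
\frac1{\mathbb EN}-\frac1{\mathbb EN'}\ge\frac\theta{50}.\qquad∎
$$

### 4.2 Minimax risk

**Theorem 11.** *There are absolute constants $c,C>0$ such that, for all $n,p\ge1$,*
$$
c\min\Big\{\sqrt{\frac p{n\log2p}},\ \frac1{p\log2p}\Big\}\le\mathcal R_{\rm ac}(n,p)\le C\min\Big\{\sqrt{\frac pn},\ \frac1p\Big\} \tag{11}
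$$
*and*
$$
c\min\Big\{\sqrt{\frac p{n\log2p}},\ \frac1{n^{1/3}(\log2n)^{2/3}}\Big\}\le\mathcal R(n,p)\le C\min\Big\{\sqrt{\frac pn},\ \frac1{n^{1/3}}\Big\}. \tag{12}
$$

*Proof.* The upper bound in (12) is Theorem 7. For absolutely continuous $P$, the inequality of Wagner and Welzl (2001) implies $\mathrm{ED}\le1/(2p+1)$, see Cascos (2007, Prop. 11). The estimator $\min\{\mathrm{ED}_n,1/(2p+1)\}$ therefore attains the upper bound in (11).

For the lower bound in (11) we follow the method of Assouad (1983). Take $\rho$ as in Lemma 10 and
$$
\gamma=\min\big\{1/2,\ \sqrt{V/(8n\rho)}\big\}.
$$
Suppose $H(\sigma,\tau)=1$. The Kullback–Leibler divergence between $P_\sigma$ and $P_\tau$ is at most that between the laws of the selected ball, which equals
$$
\frac{\rho\gamma}V\log\frac{1+\gamma}{1-\gamma}\le\frac{4\rho\gamma^2}V\le\frac1{2n}.
$$
By Pinsker's inequality, the total variation distance between $P_\sigma^n$ and $P_\tau^n$ is at most $1/2$. If $\sigma$ is uniform on $\{-1,1\}^V$, any estimator $\hat\sigma$ thus errs in each coordinate with probability at least $1/4$. Hence $\mathbb EH(\hat\sigma,\sigma)\ge V/4$.

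Given an estimator $\hat D$, let $\hat\sigma$ minimize $\tau\mapsto\max_\omega|\hat D(x_\omega)-\mathrm{ED}(x_\omega;P_\tau)|$, where $\tau$ and $\omega$ range over $\{-1,1\}^V$. By the triangle inequality and Lemma 10,
$$
\|\hat D-\mathrm{ED}(\cdot\,;P_\sigma)\|_\infty\ge\frac{\rho\gamma H(\hat\sigma,\sigma)}{100V}.
$$
It follows that
$$
\mathcal R_{\rm ac}(n,p)\ge\frac{\rho\gamma}{400}\ge c\min\big\{\rho,\sqrt{V\rho/n}\big\}.
$$
Since $V\ge(p/36)^2$, this proves (11).

Finally, let $p_0=\lceil(n/\log2n)^{1/3}\rceil$, and note that $\log 2p_0\le C\log 2n$. If $p\le p_0$, then $p^3\log2p\le Cn$, and (11) gives $\mathcal R(n,p)\ge c\sqrt{p/(n\log2p)}$. If $p>p_0$, embed $\mathbb R^{p_0}$ in $\mathbb R^p$, which leaves the depths of its points unchanged. Then
$$
\mathcal R(n,p)\ge\mathcal R_{\rm ac}(n,p_0)\ge c\,n^{-1/3}(\log2n)^{-2/3}.\qquad∎
$$

## 5 Concluding remarks

The sample expected degree depth is uniformly consistent without any condition on the dimension or the distribution, and it is minimax up to logarithmic factors. All our bounds concern absolute error. For absolutely continuous distributions the depth itself is at most $1/(2p+1)$, and (11) shows that, up to logarithms, the minimax error is largest in dimensions near $n^{1/3}$.

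The logarithms in Theorem 11 come from the time needed to select each of the $2p+1$ balls $B_i$. We do not know whether they can be removed.

We give no efficient exact algorithm for $\mathrm{ED}_n$ in high dimension, but its value at a given point is easy to simulate. It vanishes exactly when $x$ is outside the hull of the sample. Otherwise, a waiting time under $P_n$ can be generated by resampling the data and solving at most $n$ linear feasibility problems. By (7), its variance is at most its squared mean. The average of $m$ such waiting times therefore estimates $1/\mathrm{ED}_n(x)$ with relative standard error at most $m^{-1/2}$.

## Appendix

We prove Lemma 9. The idea is to store $m$ signs in each of $m$ coordinates, and to read any one of them with $O(m)$ linear inequalities. Extracting digits is a known source of quadratic VC lower bounds, see Goldberg and Jerrum (1995). The folding inequalities below are in the spirit of Ben-Tal and Nemirovski (2001). We use them with the tent map expansion of the parabola employed by Yarotsky (2017), see also Beach et al. (2020).

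We first construct a nonempty set $A\subset\mathbb R^p$ of at most $p+1$ points, together with points $y_{v,s}$ and $x'_\sigma$, such that
$$
x'_\sigma\in\operatorname{co}(A\cup\{y_{v,s}\})\quad\text{if and only if}\quad s=\sigma_v. \tag{13}
$$
Write $e_i$ for the standard basis vectors. If $p<18$, it suffices to take $V=1$, $A=\{0\}$, $y_{1,s}=se_1$ and $x'_\sigma=\sigma e_1/2$. If $p\ge18$, let $m=\lfloor p/18\rfloor\ge p/36$ and $V=m^2$, and identify $v$ with a pair $(i,j)\in\{1,\dots,m\}^2$.

**The tent map.** On $[0,1]$ define
$$
\Lambda(t)=\min\{2t,2-2t\},\qquad\varphi(t)=t(1-t),\qquad\psi(t)=\frac{t+\varphi(t)}4 .
$$
The function $\psi$ is strictly increasing, and $\varphi=\psi\circ\Lambda$. For $z=(z_0,\dots,z_{m-1})\in[0,1]^m$, put $z_m=1/2$ and
$$
\ell(z)=\sum_{i=1}^m4^{-i}z_i+4^{-m-1}\in[0,1].
$$
Telescoping gives
$$
\varphi(z_0)-\ell(z)=\sum_{i=1}^m4^{1-i}\big[\psi(\Lambda(z_{i-1}))-\psi(z_i)\big].
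$$
Therefore, if $z_i\le\Lambda(z_{i-1})$ for all $i$, then
$$
\ell(z)=\varphi(z_0)\quad\text{if and only if}\quad z_i=\Lambda(z_{i-1})\text{ for all }i. \tag{14}
$$

**Reading one sign.** Let $K$ be the set of $u=(t,a,\alpha,\beta)\in([0,1]^m)^4$ for which some $z\in[0,1]^m$ satisfies, for all $1\le i,j\le m$,
$$
\begin{gathered}
z_i\le2z_{i-1},\qquad z_i\le2-2z_{i-1},\qquad|z_{i-1}-\beta_i|\le\tfrac12,\\
|z_0-t_j|\le1-\alpha_j,\qquad|\ell(z)-a_j|\le1-\alpha_j.
\end{gathered} \tag{15}
$$
Given $\sigma$ and $j$, define $z^{(j)}$ backwards from $z^{(j)}_m=1/2$ by
$$
z^{(j)}_{i-1}=\begin{cases}z^{(j)}_i/2&\text{if }\sigma_{(i,j)}=-1,\\ 1-z^{(j)}_i/2&\text{if }\sigma_{(i,j)}=1.\end{cases}
$$
These numbers lie in $(0,1)$ and satisfy $z_i^{(j)}=\Lambda(z^{(j)}_{i-1})$. The difference $z^{(j)}_{i-1}-1/2$ is nonzero and has sign $\sigma_{(i,j)}$. Set $t_j=z_0^{(j)}$ and $a_j=\varphi(t_j)$, and let
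$$
\xi_\sigma=(t,a,0,0),\qquad\eta_{(i,j),s}=\big(0,0,e_j,\tfrac12(\mathbf 1+se_i)\big),
$$
where $\mathbf 1=(1,\dots,1)$.

Consider (15) for $u=\xi_\sigma+\eta_{(i,j),s}$. Apart from the first two families of inequalities, the only conditions that do not hold automatically are
$$
z_0=t_j,\qquad\ell(z)=\varphi(t_j),\qquad s\,(z_{i-1}-\tfrac12)\ge0.
$$
By (14), the first two families together with the two equations have the unique solution $z=z^{(j)}$. Hence
$$
\xi_\sigma+\eta_{v,s}\in K\quad\text{if and only if}\quad s=\sigma_v. \tag{16}
$$

**From inequalities to convex hulls.** Write $w=(u,z)\in\mathbb R^{5m}$. The system (15) consists of $8m$ linear inequalities, and the bounds $w\le\mathbf 1$ add $5m$ more. All the constraints can thus be written as $w\ge0$ and $Mw\le f$, with $f\in\mathbb R^{13m}$.

Consider the linear map $\Phi(w,\lambda)=(u,Mw+\lambda)$ from $\mathbb R^{18m}$ to $\mathbb R^{17m}$. We have $u\in K$ if and only if $(u,f)$ is the image under $\Phi$ of a nonnegative vector. The nonnegative solutions of $Mw+\lambda=f$ form a bounded set, so they lie in $\Sigma=\operatorname{co}\{0,Re_1,\dots,Re_{18m}\}$ for some $R>0$. Let $A_0$ be the image under $\Phi$ of the vertex set of $\Sigma$. It has at most $18m+1\le p+1$ points, and
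$$
u\in K\quad\text{if and only if}\quad(u,f)\in\operatorname{co}A_0. \tag{17}
$$

In $\mathbb R^{17m+1}\subseteq\mathbb R^p$, put
$$
A=A_0\times\{-1\},\qquad y_{v,s}=(-\eta_{v,s},0,1),\qquad x'_\sigma=\tfrac12(\xi_\sigma,f,0).
$$
The last coordinate forces $y_{v,s}$ to have weight $1/2$ in any convex combination of $A\cup\{y_{v,s}\}$ that equals $x'_\sigma$. Such a combination therefore exists exactly when $(\xi_\sigma+\eta_{v,s},f)\in\operatorname{co}A_0$. Now (13) follows from (16) and (17).

**From points to balls.** Let $p\ge1$ be arbitrary again. Each of the finitely many non-memberships in (13) holds with positive distance. They are all preserved by the following three modifications, provided these are small enough.

First, fix $a_*\in A$ and add to $A$ the points $a_*+\varepsilon e_1,\dots,a_*+\varepsilon e_p$. The hull of the enlarged set $A$ has an interior point $o$. Allowing repetitions, we list $A$ as exactly $b=2p+1$ points.

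Second, let $x_\sigma=(1-\varepsilon')x'_\sigma+\varepsilon'o$. By (13), $x_\sigma$ is interior to $\operatorname{co}(A\cup\{y_{v,\sigma_v}\})$ for every $v$. Choose $\delta>0$ such that, for all $\sigma$ and $v$, this hull contains the ball of radius $\delta$ centered at $x_\sigma$.

Third, let $B_i$ and $S_{v,s}$ be closed balls of a small radius $\varepsilon''\le\delta$, centered at the points of $A$ and at the points $y_{v,s}$. The hull of a union of such balls is the closed $\varepsilon''$-neighborhood of the hull of their centers, which gives part 2 of Lemma 9. Moving each generating point by at most $\delta$ lowers the support function of a hull by at most $\delta$ in every unit direction. The perturbed hull therefore still contains $x_\sigma$, which gives part 1. ∎
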